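\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{corB}{Corollary B}
\newtheorem*{fact}{Weak Compactness}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\title[A Short Proof of Convergence for Discrete OT]
{A Short Proof of Convergence for Discrete Optimal Transport on Compact Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Frungillo's convergence theorems for the fully
discrete approximation of optimal values, plans and maps on compact metric
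spaces. The main simplification concerns maps. Recording the optimal map as a
third coordinate turns the relevant error into the integral of a continuous
function, so the compactness argument that settles plans also settles maps.
Neither Lusin's theorem nor any other approximation of the optimal map is
needed. We also shorten the proof of the criterion for convergence of the
error measured at the nodes.
\end{abstract}

\keywords{Optimal transport, discrete approximation, geometric median,
barycentric projection, doubling of variables}
\subjclass[2020]{49Q22, 60B10, 65K99}

\maketitle
\tableofcontents

\section{Introduction}

In this paper we revisit a basic numerical method for Optimal Transport (OT):
cut the source and the target into small cells, solve the resulting linear
program, and send each source cell to a central point of the mass it ships.
Frungillo \cite{F} proved that this method converges on arbitrary compact
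metric spaces, even when the optimal map is only Borel. Our objective is a
simpler proof, with the same hypotheses and conclusions. We first recall the
setting of \cite{F}.

\subsection*{Background on OT}

Throughout, $(X,Y,\mu,\nu,c)$ is a \emph{compact OT problem}: $(X,d_X)$ and
$(Y,d_Y)$ are compact metric spaces, $\mu\in\cP(X)$ and $\nu\in\cP(Y)$ are
Borel probability measures, and $c:X\times Y\to\mathbb{R}$ is continuous. We
give $X\times Y$ the maximum metric and denote by $\omega_c$ the modulus of
continuity of $c$.

Let $\cA(\mu,\nu)$ be the set of \emph{plans}, the measures on $X\times Y$
whose marginals are $\mu$ and $\nu$. Put
\[
\I[\pi]=\int c\,d\pi,\qquad
\I_*=\inf_{\pi\in\cA(\mu,\nu)}\I[\pi],\qquad
\cO=\{\pi\in\cA(\mu,\nu):\I[\pi]=\I_*\}.
\]
For a Borel map $T:X\to Y$, let $\pi_T$ be the image of $\mu$ under
$x\mapsto(x,T(x))$. An \emph{optimal map} minimizes $\I[\pi_T]$ subject to
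$T_\#\mu=\nu$. For $1\le p<\infty$, maps are compared by
\[
d_p(S,T)=\Big(\int_X d_Y(S(x),T(x))^p\,d\mu(x)\Big)^{1/p},
\]
and probability measures on a compact metric space $(Z,d_Z)$ by the Wasserstein
distance
$W_p(\alpha,\beta)=\inf_{\sigma\in\cA(\alpha,\beta)}\|d_Z\|_{L^p(\sigma)}$.

Beyond elementary integration theory we use one textbook fact
\cite[Theorem 6.9 and Remark 6.19]{V}.

\begin{fact}
If $Z$ is a compact metric space and $1\le p<\infty$, then $(\cP(Z),W_p)$ is a
compact metric space. Convergence in it is weak convergence, that is,
convergence of the integrals of all continuous functions.
\end{fact}

By the definition of weak convergence, marginals and the value of $\I$ pass to
weak limits. In particular $\cA(\mu,\nu)$, which contains $\mu\otimes\nu$, is
compact, and $\cO\neq\emptyset$.

\subsection*{Uniqueness Hypotheses}

Two conditions appear in the results:
\begin{itemize}
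\item[(KU)] $\cO$ consists of a single plan $\pi_*$.
\item[(SU)] (KU) holds, and $\pi_*=\pi_T$ for some Borel map $T$.
\end{itemize}
Under (SU) every optimal map $T_*$ has cost $\I_*$, and hence
$\pi_{T_*}=\pi_*$.

\subsection*{Discretization Scheme}

An \emph{$h$-partition} is a finite partition into Borel cells of diameter at
most $h$, with a node chosen in each cell. Take $h$-partitions
$\{(E_i,x_i)\}_i$ of $X$ and $\{(F_j,y_j)\}_j$ of $Y$, and write
$\mu_i=\mu[E_i]$ and $\nu_j=\nu[F_j]$. An \emph{$h$-plan} is a measure
\begin{equation}\label{eq:hplan}
\pi_h=\sum_{i,j}\pi_{ij}\,\delta_{(x_i,y_j)}
\quad\text{with}\quad
\pi_{ij}\ge0,\quad \sum_j\pi_{ij}=\mu_i,\quad \sum_i\pi_{ij}=\nu_j .
\end{equation}
It is \emph{$\varepsilon$-optimal} if
$\I[\pi_h]\le\I[\pi_h']+\varepsilon$ for all $h$-plans $\pi_h'$ on the same
partitions. An \emph{approximating sequence of discrete plans} consists of
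$\varepsilon_k$-optimal $h_k$-plans $\pi_k$ with $h_k,\varepsilon_k\to0$. The
partitions for different $k$ need not be related.

\subsection*{Projection Maps}

Given an $h$-plan $\pi_h$ and an index $i$ with $\mu_i>0$, put
\[
V_i(z)=\sum_j\frac{\pi_{ij}}{\mu_i}\,d_Y(y_j,z)\qquad(z\in Y).
\]
Let $Q\ge0$, and let $T_h:X\to Y$ take a constant value $t_i$ on each $E_i$. We
call $T_h$ a \emph{projection of $\pi_h$ of quality $Q$} in either of two
cases:
\begin{itemize}
\item[(GM)] whenever $\mu_i>0$, the point $t_i$ is an approximate geometric
median, in the sense that $V_i(t_i)\le V_i(z)+Qh$ for all $z\in Y$;
\item[(B)] $Y$ is a convex subset of a normed space, with the induced metric,
and whenever $\mu_i>0$, the point $t_i$ is the barycenter
$\sum_j(\pi_{ij}/\mu_i)\,y_j$.
\end{itemize}
An \emph{approximating sequence of projection maps} $(T_k)_k$ is obtained from
an approximating sequence $(\pi_k)_k$ by choosing a projection of each
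$\pi_k$, with $Q$ independent of $k$.

\subsection*{Main Results}

We prove the three main results of \cite{F}, keeping their names.

\begin{thmA}
For an $\varepsilon$-optimal $h$-plan $\pi_h$ of a compact OT problem,
\begin{equation}\label{eq:values}
\big|\I[\pi_h]-\I_*\big|\le\omega_c(h)+\varepsilon .
\end{equation}
Along any approximating sequence of discrete plans, $\I[\pi_k]\to\I_*$ and
$W_p(\pi_k,\cO)\to0$ for all $1\le p<\infty$. Under \textup{(KU)} the latter
reads $W_p(\pi_k,\pi_*)\to0$.
\end{thmA}

\begin{thmB}
Suppose that a compact OT problem satisfies \textup{(SU)}, with optimal map
$T_*$. Along any approximating sequence of projection maps,
$d_p(T_k,T_*)\to0$ for all $1\le p<\infty$.
\end{thmB}

The error can also be measured at the nodes of the partition underlying $T_k$:
\[
\disc_p(T_k,T_*)=\Big(\sum_i\mu_i\,d_Y(T_k(x_i),T_*(x_i))^p\Big)^{1/p}.
\]
Here $T_*$ is a fixed, everywhere defined representative. Let $D(T_*)$ be the
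set of points at which it is discontinuous.

\begin{corB}
In the setting of Theorem B, $\disc_p(T_k,T_*)\to0$ for all approximating
sequences of projection maps and all $1\le p<\infty$ if and only if
$\mu[D(T_*)]=0$.
\end{corB}

\subsection*{Related Work and Our Contribution}

The difficulty in Theorem B is that the function $d_Y(y,T_*(x))$ may be
discontinuous, so it cannot be tested directly against weakly convergent
plans. The usual remedy is Lusin's theorem: discard a set of small measure off
which $T_*$ is continuous, pass to the limit in $k$, and then let the discarded
measure tend to zero. This is the argument of \cite[Corollary 5.23]{V} and of
the Appendix of \cite{F}, where it is combined with the portmanteau theorem.
In \cite[Proposition 3.9]{BP} it is combined with a continuous extension. One
may instead quote the theory of stable convergence (see \cite{JM} and
\cite[Appendix A.2]{BJMP}), but the passage from continuous to measurable
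integrands then takes place inside the quoted theorem.

Our main contribution is to remove this step. We regard $z=T_*(x)$ as a third
variable and integrate the continuous function $d_Y(y,z)$. In any weak limit
both $y$ and $z$ equal $T_*(x)$, so the integral tends to zero
(Lemma~\ref{lem:doubling}). The conclusion of that lemma is known from the
works just cited. The idea of its proof, showing that joint limits lie on a
diagonal, comes from stochastic differential equations; see Yamada and
Watanabe \cite{YW} and especially Gy\"ongy and Krylov \cite[Lemma 1.1]{GK}. We
know of no earlier use of it for the present purpose, although so short an
argument may be folklore. For the quadratic cost in Euclidean space, under
regularity assumptions, integrals of the same kind are estimated with rates in
\cite{LN,Fo}.

Two further simplifications concern the rest of the argument. First, we use
one auxiliary plan for both theorems and estimate maps only in $d_1$. This
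dispenses with the semidiscrete plans of \cite[Section 4]{F}, their
disintegration, and the splitting into good and bad sets. Second, one identity
reduces Corollary B to a statement about $T_*$ alone. That statement is a form
of Lebesgue's criterion for Riemann integrability (compare \cite{B}), and the
classical argument for it replaces the five lemmas of \cite[Section 5]{F}.

Several elementary ingredients are taken from \cite{F} and proved again here.
The auxiliary plan \eqref{eq:lift} is the ``continuous version'' of
\cite[Definition 3.1]{F}, and also the block approximation of
\cite[Definition 2.9]{CDPS}. Inequality \eqref{eq:near} is the Nearness Lemma
\cite[Lemma 2.10]{F}. Our proof of Theorem A is a condensed form of the
original one. For examples showing that the theorems are sharp we refer
to \cite{F}.

\subsection*{Outline}

Section~\ref{sec:discrete} relates $h$-plans and their projections to plans in
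$\cA(\mu,\nu)$. Theorem A, Theorem B and Corollary B are then proved in
Sections~\ref{sec:A}, \ref{sec:B} and \ref{sec:C}.

\section{Rounding and Lifting}\label{sec:discrete}

\subsection{The Lift of an \texorpdfstring{$h$}{h}-plan}

Given $h$-partitions of $X$ and $Y$, define the \emph{rounding maps} by
$q=x_i$ on $E_i$, $r=y_j$ on $F_j$, and $R(x,y)=(q(x),r(y))$. Since $R$ moves
each point by at most $h$, every $\gamma\in\cP(X\times Y)$ satisfies
\begin{equation}\label{eq:round}
W_p(R_\#\gamma,\gamma)\le h
\qquad\text{and}\qquad
\big|\I[R_\#\gamma]-\I[\gamma]\big|\le\omega_c(h).
\end{equation}

\begin{lemma}\label{lem:lift}
If $\gamma\in\cA(\mu,\nu)$, then $R_\#\gamma$ is an $h$-plan. Conversely, if
$\pi_h$ is an $h$-plan, then its \emph{lift}
\begin{equation}\label{eq:lift}
\gamma_h=\sum_{i,j\,:\,\pi_{ij}>0}\frac{\pi_{ij}}{\mu_i\nu_j}\;
\mu|_{E_i}\otimes\nu|_{F_j}
\end{equation}
belongs to $\cA(\mu,\nu)$ and satisfies $R_\#\gamma_h=\pi_h$.
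\end{lemma}

\begin{proof}
The measure $R_\#\gamma$ puts mass $\gamma[E_i\times F_j]$ at $(x_i,y_j)$, and
these masses satisfy \eqref{eq:hplan}. In \eqref{eq:lift}, $\pi_{ij}>0$ forces
$\mu_i,\nu_j>0$. We have $\gamma_h[E_i\times F_j]=\pi_{ij}$, so
$R_\#\gamma_h=\pi_h$. The first marginal of $\gamma_h$ is
$\sum_{i:\mu_i>0}\sum_j(\pi_{ij}/\mu_i)\,\mu|_{E_i}=\mu$, and by symmetry the
second is $\nu$.
\end{proof}

\subsection{The Error of a Projection}

\begin{lemma}\label{lem:proj}
Let $\pi_h$ be an $h$-plan with lift $\gamma_h$, and let $T_h$ be a projection
of $\pi_h$ of quality $Q$. For every Borel map $T:X\to Y$,
\[
d_1(T_h,T)\le(Q+2)h+2\int d_Y(y,T(x))\,d\gamma_h(x,y).
\]
\end{lemma}

\begin{proof}
If $\mu_i>0$ and $z\in Y$, then
\begin{equation}\label{eq:near}
d_Y(t_i,z)\le Qh+2V_i(z).
\end{equation}
Indeed, averaging $d_Y(t_i,z)\le d_Y(y_j,t_i)+d_Y(y_j,z)$ with weights
$\pi_{ij}/\mu_i$ gives $d_Y(t_i,z)\le V_i(t_i)+V_i(z)$, which settles case
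(GM). In case (B), convexity of the norm gives $d_Y(t_i,z)\le V_i(z)$.

Now take $z=T(x)$, integrate over $x\in E_i$ and sum over $i$:
\begin{align*}
d_1(T_h,T)
&\le Qh+2\sum_{i,j\,:\,\pi_{ij}>0}\frac{\pi_{ij}}{\mu_i}
   \int_{E_i}d_Y(y_j,T(x))\,d\mu(x)\\
&= Qh+2\int d_Y(r(y),T(x))\,d\gamma_h(x,y).
\end{align*}
The claim follows because $d_Y(r(y),y)\le h$.
\end{proof}

\section{Convergence of Values and Plans}\label{sec:A}

The lifts of an approximating sequence form a minimizing sequence for the
original problem, so the direct method applies to them.

\begin{proof}[Proof of Theorem A]
Let $\pi_h$ be $\varepsilon$-optimal, with lift $\gamma_h$, and pick
$\pi\in\cO$. Lemma~\ref{lem:lift} and \eqref{eq:round} give
\begin{gather*}
\I_*\le\I[\gamma_h]\le\I[\pi_h]+\omega_c(h),\\
\I[\pi_h]\le\I[R_\#\pi]+\varepsilon\le\I_*+\omega_c(h)+\varepsilon ,
\end{gather*}
which proves \eqref{eq:values}.

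Let $(\pi_k)_k$ be an approximating sequence, with lifts $\gamma_k$. Since $c$
is uniformly continuous, the same inequalities show that $\I[\pi_k]$ and
$\I[\gamma_k]$ both tend to $\I_*$. Thus $(\gamma_k)_k$ lies in the compact set
$\cA(\mu,\nu)$ and all its limit points belong to $\cO$. Hence
\begin{equation}\label{eq:liftconv}
W_p(\gamma_k,\cO)\to0 .
\end{equation}
As $W_p(\pi_k,\gamma_k)\le h_k$ by \eqref{eq:round}, also
$W_p(\pi_k,\cO)\to0$.
\end{proof}

\section{Convergence of Maps I: The Integral Error}\label{sec:B}

It remains to show that the integral in Lemma~\ref{lem:proj} tends to zero
when $T=T_*$. We use compactness once more, now on $X\times Y\times Y$.

\subsection{Doubling the Target}

\begin{lemma}[Doubling Lemma]\label{lem:doubling}
Let $T:X\to Y$ be Borel. If the measures $\gamma_k\in\cP(X\times Y)$ have first
marginal $\mu$ and converge weakly to $\pi_T$, then
\[
a_k:=\int d_Y(y,T(x))\,d\gamma_k(x,y)\to0 .
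\]
\end{lemma}

\begin{proof}
Let $\sigma_k$ be the image of $\gamma_k$ under $(x,y)\mapsto(x,y,T(x))$, so
that
\[
a_k=\int d_Y(y,z)\,d\sigma_k(x,y,z).
\]
Pass to a subsequence along which $a_k$ tends to its upper limit $a$ and
$\sigma_k$ converges weakly to some $\sigma\in\cP(X\times Y\times Y)$. The
$(x,y)$-marginal of $\sigma_k$ is $\gamma_k$, and its $(x,z)$-marginal is
$\pi_T$. Therefore both of these marginals of $\sigma$ equal $\pi_T$. The Borel
set $\{(x,y):d_Y(y,T(x))=0\}$ has full $\pi_T$-measure, so $y=T(x)=z$ for
$\sigma$-almost every $(x,y,z)$. Since $d_Y$ is continuous,
$a=\int d_Y(y,z)\,d\sigma=0$.
\end{proof}

\subsection{Proof of Theorem B}

Let $T_k$ be a projection of $\pi_k$ of quality $Q$, where $(\pi_k)_k$ is an
approximating sequence. The lifts $\gamma_k$ have first marginal $\mu$, and by
(SU) and \eqref{eq:liftconv} they converge weakly to $\pi_{T_*}$.
Lemmas~\ref{lem:proj} and \ref{lem:doubling} give
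\[
d_1(T_k,T_*)\le(Q+2)h_k+2\int d_Y(y,T_*(x))\,d\gamma_k(x,y)\to0 .
\]
For $p>1$, use $d_p(T_k,T_*)^p\le(\diam Y)^{p-1}\,d_1(T_k,T_*)$. \qed

\subsection{Discussion}

The Doubling Lemma needs no regularity of $T$ because the $(x,z)$-marginal of
$\sigma_k$ does not depend on $k$. For this the first marginal of $\gamma_k$
must equal $\mu$, and convergence to $\mu$ is not enough. For example, on
$X=Y=[0,1]$ take $\mu=\delta_0$, $T=\mathbf{1}_{(0,1]}$ and
$\gamma_k=\delta_{(1/k,0)}$. Then $\gamma_k\to\pi_T$ weakly, but $a_k=1$ for
all $k$. This is why we apply the lemma to the lifts and not to the discrete
plans themselves.

\section{Convergence of Maps II: The Error at the Nodes}\label{sec:C}

Let $(T_k)_k$ be an approximating sequence of projection maps, and let $q_k$ be
the rounding map of its $k$-th partition of $X$. Both $T_k$ and $q_k$ are
constant on cells, so
\[
\disc_p(T_k,T_*)=d_p(T_k,\,T_*\circ q_k).
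\]
By Theorem B and the triangle inequality,
\begin{equation}\label{eq:reduction}
\disc_p(T_k,T_*)\to0
\quad\Longleftrightarrow\quad
d_p(T_*\circ q_k,\,T_*)\to0 .
\end{equation}
Define the oscillation of $T_*$ at $x$ by
$\osc(x)=\inf_U\diam T_*(U)$, where $U$ ranges over the open neighborhoods of
$x$. Each set $\{\osc<t\}$ is open, so the function $\osc$ and the set
$D(T_*)=\{\osc>0\}$ are Borel.

\subsection{Proof of Corollary B: Sufficiency}

Suppose that $\mu[D(T_*)]=0$. Since $q_k(x)\to x$ for every $x$, we have
$T_*\circ q_k\to T_*$ almost everywhere with respect to $\mu$. Bounded
convergence gives the right-hand side of \eqref{eq:reduction} for every
$1\le p<\infty$. \qed

\subsection{Proof of Corollary B: Necessity}

Suppose that $\disc_1(T_k,T_*)\to0$ for every approximating sequence.

Fix $k\ge1$. At most countably many spheres with a given center have positive
measure. By compactness we can therefore cover $X$ by open balls
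$B_1,\dots,B_n$ of diameter at most $1/k$ with $\mu$-null boundaries. Take as
cells the nonempty sets $E_i=B_i\setminus\bigcup_{l<i}B_l$. Almost every $x$ is
interior to its cell $E_i$, and then $\osc(x)\le\diam T_*(E_i)$. Choose
$x_i,x_i'\in E_i$ with
\[
\diam T_*(E_i)\le2\,d_Y(T_*(x_i),T_*(x_i')),
\]
and let $q_k$ and $q_k'$ be the rounding maps for these two choices of nodes.
Then
\begin{equation}\label{eq:osc}
\int_X\osc\,d\mu\le\sum_i\mu_i\diam T_*(E_i)
\le2\,d_1(T_*\circ q_k,\,T_*\circ q_k').
\end{equation}

Each of $(q_k)_k$ and $(q_k')_k$ comes from an approximating sequence of
projection maps: take any $(1/k)$-partition of $Y$, a $0$-optimal
$(1/k)$-plan, and minimizers $t_i$ of the functions $V_i$, all of which exist
by compactness. By \eqref{eq:reduction}, both $T_*\circ q_k$ and
$T_*\circ q_k'$ tend to $T_*$ in $d_1$. The right-hand side of \eqref{eq:osc}
thus tends to zero. Hence $\osc=0$ almost everywhere, that is,
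$\mu[D(T_*)]=0$. \qed

\begin{thebibliography}{99}

\bibitem{B}
G.~A. Beer,
\emph{A note on Riemann integrability},
Internat. J. Math. Math. Sci. \textbf{1} (1978), 69--73.

\bibitem{BJMP}
M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer,
\emph{Stability of the weak martingale optimal transport problem},
arXiv:2109.06322.

\bibitem{BP}
V.~I. Bogachev and S.~N. Popova,
\emph{Optimal transportation of measures with a parameter},
arXiv:2111.13014.

\bibitem{CDPS}
G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer,
\emph{Convergence of entropic schemes for optimal transport and gradient
flows},
SIAM J. Math. Anal. \textbf{49} (2017), 1385--1418.

\bibitem{Fo}
W.~Ford,
\emph{Quantitative stability, coercivity and uniqueness of optimal transport
plans},
arXiv:2609.35574.

\bibitem{F}
M.~Frungillo,
\emph{Discrete approximation of optimal transport on compact spaces},
arXiv:2401.14538.

\bibitem{GK}
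I.~Gy\"ongy and N.~Krylov,
\emph{Existence of strong solutions for It\^o's stochastic equations via
approximations},
Probab. Theory Related Fields \textbf{105} (1996), 143--158.

\bibitem{JM}
J.~Jacod and J.~M\'emin,
\emph{Sur un type de convergence interm\'ediaire entre la convergence en loi et
la convergence en probabilit\'e},
S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981,
529--546.

\bibitem{LN}
W.~Li and R.~H. Nochetto,
\emph{Quantitative stability and error estimates for optimal transport plans},
IMA J. Numer. Anal. \textbf{41} (2021), 1941--1965.

\bibitem{V}
C.~Villani,
\emph{Optimal Transport: Old and New},
Grundlehren Math. Wiss. 338, Springer, 2009.

\bibitem{YW}
T.~Yamada and S.~Watanabe,
\emph{On the uniqueness of solutions of stochastic differential equations},
J. Math. Kyoto Univ. \textbf{11} (1971), 155--167.

\end{thebibliography}

\end{document}
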